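# The Price of Observational Robustness in Reinforcement Learning via Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is *maximally robust* if observational noise does not lower its return. Jarne Ornia et al. identified a nested family of sets of such policies, and proposed to steer learning towards the smallest one, the constant policies. We determine how much utility the larger sets can recover. Consider symmetric additive noise on a $d$-dimensional periodic grid with $n$ states, $m$ actions and bounded distribution mismatch, and let $k=\min\{m,n\}$. In the worst case, constant policies lose a factor $\Theta(k)$ in utility. The best maximally robust policy loses a factor $\Theta(1)$ if $d=1$, $\Theta(\log k)$ if $d=2$, and $\Theta(k^{1-2/d})$ if $d\ge3$. Allowing a regret $\kappa$ replaces $k$ by $\min\{k,1/\kappa\}$. We also find the price of the intermediate set of policies with zero noise disadvantage, up to constants for $d\neq2$ and up to one logarithm for $d=2$.

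## 1 Introduction

Suppose that a controller is trained on exact states and deployed on noisy measurements, and that we must certify that the noise will cost nothing. A controller that ignores its measurements passes this test, but may be useless. An optimal controller will usually fail it. Before designing an algorithm that trades utility for robustness, one would therefore like to know how much utility *has* to be given up. We show that the answer is governed by the random walk whose steps are the measurement errors, and that it changes character at dimension two, as recurrence does.

**Sets of Robust Policies.** Jarne Ornia et al. (2024) prove the inclusions $\overline\Pi\subseteq\Pi_T\subseteq\Pi_D\subseteq\Pi_0$. These sets are, in order, the constant policies, the fixed points of the noise kernel $T$, the policies with zero noise disadvantage, and the maximally robust policies. Their Problem 1 asks for the smallest $\kappa$ such that an $\epsilon$-optimal policy lies in the set $\Pi_\kappa$ of policies with regret at most $\kappa$. Their algorithm, LRPG, steers towards $\overline\Pi$, and their experiments test whether $\Pi_D$ is a better target. They do not quantify the utility available in these sets, and they leave open what is gained by restricting the class of noise kernels.

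**Previous Work.** Zhang et al. (2020) and Andam et al. (2026) bound the regret of a given policy by its sensitivity to perturbations. Such bounds do not say whether a useful policy with zero regret exists. Majumdar et al. (2022) bound the return attainable through a noisy sensor by the information it provides. Our zero-regret lower bounds have a different cause, since they persist when misreadings are arbitrarily rare. Vlassis et al. (2012) show that optimising over constant policies is NP-hard. We know of no earlier worst-case bounds on the utility of $\Pi_D$ or $\Pi_0$ beyond those inherited from constant policies.

The closest phenomenon we know is Brown's (1971) link between admissibility of estimators and recurrence. Our dual constraints are discrete relatives of those in partial balayage for the Helmholtz equation (Kow et al., 2022; Gardiner and Sjödin, 2024). We also borrow the Neumann series of Khas'minskii (1959), and the comparison of mass with cut-off energy used in eigenvalue estimates (Fefferman, 1983; Korevaar, 1993).

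**Contributions.** For $k\ge1$ define
$$
\phi_d(k):=\int_0^1\min\{k,s^{-d/2}\}\,ds\;\asymp\;\begin{cases}1,&d=1,\\ 1+\log k,&d=2,\\ k^{1-2/d},&d\ge3.\end{cases}
$$

- We determine the worst-case factor of utility lost in each set (Theorems 4, 6 and 9).

| Set | Price, up to constants |
|---|---|
| $\overline\Pi=\Pi_T$ | $\min\{m,n\}$ |
| $\Pi_D$, $d\neq2$ | $\min\{m,\phi_d(n)\}$ |
| $\Pi_D$, $d=2$ | between $\min\{m,\log n\}$ and $\min\{m,\log^2n\}$ |
| $\Pi_0$ | $\phi_d(\min\{m,n\})$ |
| $\Pi_\kappa$, $0<\kappa\le1$ | $\phi_d(\min\{m,n,1/\kappa\})$ |

- When transitions do not depend on actions, one policy attains the bound for $\Pi_0$ against a whole class of noise laws at once (Corollary 10).
- Exact minimisers of the LRPG objective can lose the full factor $n$ before their regret vanishes, for every irreducible additive design kernel (Proposition 11).

The lower bounds hold for all memoryless policies, so they apply to any method of synthesising one, even with known model and noise.

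### 1.1 Preliminaries

**Notation.** The state space is $X=\mathbb Z_N^d$, with $N\ge2$ and $n=N^d$. We write $|x-y|$ for the sup-distance on $X$ and $\mathcal B(z,r)$ for closed balls. The action set $U$ has $m\ge2$ elements, and policies are row-stochastic $n\times m$ matrices. Inequalities and the inner product $\langle\cdot,\cdot\rangle$ are entrywise.

For a nonnegative $n\times m$ matrix $w$, put $\|w\|:=\sum_x\max_uw(x,u)$, and let $\pi^w$ be a deterministic policy with $\langle w,\pi^w\rangle=\|w\|$. A *weight* is a function $\mu:X\to(0,\infty)$. We write $M=\operatorname{diag}\mu$ and $\mu(E)=\sum_{x\in E}\mu(x)$.

The positive constants $c,C$ depend only on $d$ and the noise law, and may change between lines. The function $\phi_d$ is nondecreasing. It satisfies $\phi_d(k)\ge k^{1-2/d}$, and $\phi_d(ak)\le a\phi_d(k)$ for $a\ge1$.

**Additive Noise.** A law $\nu$ on $\mathbb Z^d$ is *admissible* if $\nu(z)=\nu(-z)$, all its moments are finite, and $\alpha:=\min_i\nu(e_i)>0$, where the $e_i$ are the coordinate vectors. Uniform noise on a centred box and discrete Gaussian noise are admissible. Fix such a law, let $\xi\sim\nu$, and put
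$$
\sigma^2:=\mathbb E\|\xi\|_2^2,\qquad Tf(x):=\mathbb Ef(x+\xi),\qquad L:=I-T,\qquad H_t:=e^{-tL}.
$$
On $X$, the kernel $T$ is symmetric and irreducible. The matrix $H_t$ is the transition matrix of the walk $Y_t$ that makes steps of law $\nu$ at rate one. It is positive semidefinite with constant diagonal $h_t$, so all its entries are at most $h_t$. The following estimates are standard.

**Lemma 1.**

(a) For $t\ge0$, $\;c(1+t)^{-d/2}\le h_t\le C\big((1+t)^{-d/2}+1/n\big)$. Here $C$ depends only on $d$ and a lower bound on $\alpha$.

(b) For $1\le t\le N^2$, $\;H_t(x,y)\le Ct^{-d/2}(1+|x-y|/\sqrt t)^{-d-1}$.

(c) The entries of the pseudo-inverse $L^+$ are at most $C\log n$ in absolute value if $d=2$, and at most $C$ if $d\ge3$.

*Proof.* The eigenvalues of $L$, indexed by integer vectors $j\in(-N/2,N/2]^d$, satisfy
$$
\lambda_j=\mathbb E\big[1-\cos(2\pi j\cdot\xi/N)\big]\ge2\alpha\sum_i\big(1-\cos(2\pi j_i/N)\big)\ge16\alpha\|j\|_2^2/N^2. \tag{1}
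$$
Hence $h_t=\frac1n\sum_je^{-t\lambda_j}\le(1/N+C/\sqrt{\alpha t})^d$. With $h_t\le1$, this gives the upper bound in (a). Part (c) follows from $|L^+(x,y)|\le\frac1n\sum_{j\ne0}1/\lambda_j$.

By Chebyshev's inequality, $H_{t/2}(x,\cdot)$ puts mass at least $1/2$ on $\mathcal B(x,\sigma\sqrt t)$. Cauchy–Schwarz then gives $h_t=\sum_yH_{t/2}(x,y)^2\ge\frac14(1+2\sigma\sqrt t)^{-d}$.

For (b), every point is at distance at least $|x-y|/2$ from $x$ or from $y$. Since $H_t=H_{t/2}^2$,
$$
H_t(x,y)\le2h_{t/2}\Pr\big(|Y_{t/2}-Y_0|\ge|x-y|/2\big).
$$
On $\mathbb Z^d$, the displacement is centred and its cumulants are linear in time. Its $2p$-th moment is therefore at most $C_pt^p$ for $t\ge1$. Markov's inequality and (a) finish the proof. ∎

## 2 The Price of Observational Robustness

We use the model of Jarne Ornia et al. An observationally-disturbed MDP (DOMDP) consists of the kernel $T$ and an MDP on $(X,U)$, with an initial distribution and a discount $\gamma\in(0,1)$. Let $J$, $V^\pi$ and $Q^\pi$ be its return and value functions, and let $\omega_\pi(x)=\sum_t\gamma^t\Pr_\pi(x_t=x)$. Under noise, the policy $\pi$ acts as $T\pi$. Its *robustness regret* and *noise disadvantage* are
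$$
\rho(\pi):=J(\pi)-J(T\pi),\qquad D^\pi(x):=\sum_uQ^\pi(x,u)\,(L\pi)(x,u).
$$
Put $\Pi_\kappa:=\{\pi:\rho(\pi)\le\kappa\}$ and $\Pi_D:=\{\pi:D^\pi=0\}$. As $T$ is irreducible, its fixed points are exactly the constant policies $\overline\Pi$.

**Assumption 1.** Every policy induces an irreducible aperiodic chain, and $\omega_\pi\le B\,\omega_{\pi'}$ for all policies $\pi,\pi'$. Rewards are normalised so that $\min_\pi J(\pi)=0$ and $\max_\pi J(\pi)=1$.

The normalisation is an affine change of reward, possible whenever $J$ is not constant. The number $B\ge1$ is a distribution mismatch coefficient in the spirit of Kakade and Langford (2002). One can take $B=1$ if transitions do not depend on actions. One can take $B=b/(1-\gamma)$ if the initial state is uniform and no transition probability exceeds $b/n$.

**Problem 1.** Fix $B$, $\gamma$ and $\kappa\in[0,1]$. For $\mathcal P\in\{\overline\Pi,\Pi_D,\Pi_\kappa\}$, determine
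$$
\operatorname{Price}(\mathcal P):=\sup\frac1{\max_{\pi\in\mathcal P}J(\pi)},
$$
where the supremum is over DOMDPs satisfying Assumption 1.

Thus $\mathcal P$ is guaranteed to contain an $\epsilon$-optimal policy exactly when $1-\epsilon\le1/\operatorname{Price}(\mathcal P)$.

We first reduce this to a linear problem. For $w\ge0$, put $D_w\pi(x):=\sum_uw(x,u)(L\pi)(x,u)$ and
$$
\overline\Pi^w:=\overline\Pi,\qquad\Pi_D^w:=\{\pi:D_w\pi=0\},\qquad\Pi_\kappa^w:=\{\pi:\langle w,L\pi\rangle\le\kappa\|w\|\}.
$$
Define the *one-step price*
$$
A(\mathcal P):=\sup_{w\ge0,\;w\ne0}\frac{\|w\|}{\max_{\pi\in\mathcal P^w}\langle w,\pi\rangle}.
$$
Playing uniformly over the actions used by $\pi^w$ shows that
$$
1\le A(\mathcal P)\le\min\{m,n\}. \tag{2}
$$

**Proposition 2.** We have $A(\mathcal P)\le\operatorname{Price}(\mathcal P)\le B^2A(\mathcal P')$. Here $\mathcal P'=\mathcal P$ for $\overline\Pi$ and $\Pi_D$, and $\mathcal P'=\Pi_{\kappa/B}$ for $\mathcal P=\Pi_\kappa$.

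*Proof.* The price is at least one, so for the lower bound it suffices to consider a matrix $w$ whose ratio exceeds one. Take uniform initial and transition probabilities, and reward $n(1-\gamma)w(x,u)$. Then $J(\pi)=\langle w,\pi\rangle$ is nonnegative and not constant, and $D^\pi$ is a positive multiple of $D_w\pi$. After normalisation, $\mathcal P\subseteq\mathcal P^w$ and the return of $\pi$ is at most $\langle w,\pi\rangle/\|w\|$. This proves the lower bound.

For the upper bound we use the performance difference identity (Kakade and Langford, 2002):
$$
J(\pi')-J(\pi)=\sum_{x,u}\omega_{\pi'}(x)\,\pi'(x,u)\big(Q^\pi(x,u)-V^\pi(x)\big). \tag{3}
$$
Let $A=A(\mathcal P')$ and $w_\pi(x,u):=\omega_{T\pi}(x)\big(Q^\pi(x,u)-\min_vQ^\pi(x,v)\big)$. The correspondence
$$
\pi\mapsto\big\{\pi'\in(\mathcal P')^{w_\pi}:\ \langle w_\pi,\pi'\rangle\ge\|w_\pi\|/A\big\}
$$
has nonempty convex values. Its graph is closed because $w_\pi$ is continuous in $\pi$. By Kakutani's theorem it has a fixed point $\pi$. Put
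$$
g_+:=\sum_x\omega_{T\pi}(x)\big(\max_uQ^\pi(x,u)-V^\pi(x)\big),\qquad g_-:=\sum_x\omega_{T\pi}(x)\big(V^\pi(x)-\min_uQ^\pi(x,u)\big).
$$
Then $g_-=\langle w_\pi,\pi\rangle$ and $g_++g_-=\|w_\pi\|$, so $g_+\le(A-1)g_-$. Apply (3) with $\pi'$ maximising $Q^\pi$, minimising $Q^\pi$, and optimal. This gives, respectively,
$$
g_+\le B(1-J(\pi)),\qquad g_-\le BJ(\pi),\qquad1-J(\pi)\le Bg_+.
$$
Hence $\|w_\pi\|\le B$ and $1-J(\pi)\le B^2(A-1)J(\pi)$. In particular, $J(\pi)\ge1/(B^2A)$.

It remains to check that $\pi\in\mathcal P$. The rows of $L\pi$ sum to zero, so $D_{w_\pi}\pi=\omega_{T\pi}D^\pi$. Since $\omega_{T\pi}>0$, this settles the case of $\Pi_D$. In the case of $\Pi_\kappa$, identity (3) gives $\rho(\pi)=\langle w_\pi,L\pi\rangle\le(\kappa/B)\|w_\pi\|\le\kappa$. ∎

It therefore suffices to study the one-step price. Upper bounds transfer to DOMDPs with a loss of at most $B^3$.

## 3 Construction of Costly Rewards

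We want rewards for which noise hurts wherever an action is valuable. This suggests assigning to each action a target state, with a reward that is strictly superharmonic around the target. A perturbed Green's function of the noise has this property.

**Lemma 3.** Let $t>0$ and $G:=\int_0^tH_s\,ds$. Let $\mu$ be a weight with $G\mu\le1/2$, and let $z_1,\dots,z_k\in X$ with $k\le m$. Put
$$
\eta_u:=\sum_{j\ge0}(MG)^j\delta_{z_u},\qquad w(\cdot,u):=MG\eta_u\qquad(u\le k),
$$
and set the other columns of $w$ to zero. Then $\|\eta_u\|_1\le2$ and $w(x,u)\ge\mu(x)G(x,z_u)$ for $u\le k$. Moreover, every policy satisfies
$$
\langle w,\pi\rangle\le\sum_y\max_{u\le k}H_t\eta_u(y)+\sum_x\frac{D_w\pi(x)}{\mu(x)}. \tag{4}
$$

*Proof.* As $G$ is symmetric, the column sums of $MG$ are at most $1/2$. The series therefore converges and $\|\eta_u\|_1\le2$. Its first term gives the lower bound on $w$.

Let $f_u=G\eta_u$. Since $\eta_u=\delta_{z_u}+Mf_u$ and $LG=I-H_t$, we have $Mf_u-Lf_u=H_t\eta_u-\delta_{z_u}$. By symmetry of $L$,
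$$
\langle w,\pi\rangle-\sum_x\frac{D_w\pi(x)}{\mu(x)}=\sum_{u\le k}\langle Mf_u-Lf_u,\pi(\cdot,u)\rangle\le\sum_{u\le k}\langle H_t\eta_u,\pi(\cdot,u)\rangle.
$$
The rows of $\pi$ sum to one, so (4) follows. ∎

**Theorem 4 (Lower Bounds).** With $1/0=\infty$,
$$
A(\overline\Pi)=\min\{m,n\},\qquad A(\Pi_D)\ge c\min\{m,\phi_d(n)\},\qquad A(\Pi_\kappa)\ge c\,\phi_d(\min\{m,n,1/\kappa\}).
$$

*Proof.* For $\overline\Pi$, take a zero-one matrix $w$ with $\min\{m,n\}$ ones, in distinct rows and columns. Every constant policy has $\langle w,\pi\rangle\le1$, which matches (2).

For the other sets we take $t=\ell^2$, with $1\le\ell\le N$ an integer. Let $g$ be the diagonal entry of $G$. Lemma 1(a) gives
$$
\frac{\ell^dg}{t}=\int_0^1\ell^dh_{ts}\,ds\ge c\,\phi_d(\ell^d). \tag{5}
$$

*The set $\Pi_\kappa$.* Let $k_*=\min\{m,n,1/\kappa\}$, and suppose $k=\ell^d\le k_*$. Apply Lemma 3 with $\mu\equiv1/(2t)$, taking as targets the $k$ points of a cube of side $\ell$. By (5), $\|w\|\ge kg/(2t)\ge c\phi_d(k)$.

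The matrix $\sum_j(G/2t)^j$ is nonnegative, has column sums $2$, and commutes with $H_t$. The targets are within distance $\sqrt t$ of each other, so Lemma 1(b) yields
$$
\sum_y\max_uH_t\eta_u(y)\le2\sum_y\max_uH_t(y,z_u)\le C.
$$
By (4), every $\pi\in\Pi^w_\kappa$ satisfies
$$
\frac{\langle w,\pi\rangle}{\|w\|}\le\frac C{\phi_d(\ell^d)}+\frac{2\ell^2}{k_*}.
$$
Take $\ell=\lfloor k_*^{1/d}\rfloor$ if $d\ge3$, and $\ell=\lfloor k_*^{1/4}\rfloor$ if $d=2$. In both cases the right side is at most $C/\phi_d(k_*)$. For $d=1$ the claim follows from (2).

*The set $\Pi_D$.* Now the last term of (4) vanishes for every weight, so we may concentrate the weight on the targets. Take $\ell=N$, $k=m$ and $b:=g+mt/n$. For independent uniform targets, $\mathbb E\sum_vG(z_u,z_v)\le b$ for each $u$. We can therefore fix targets for which
$$
W:=\Big\{u:\sum_vG(z_u,z_v)\le2b\Big\}
$$
has at least $m/2$ elements.

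Let $\zeta=\sum_{u\in W}\delta_{z_u}$. The function $G\zeta(x)=\mathbb E_x\int_0^t\zeta(Y_s)\,ds$ is at most $2b$ on the support of $\zeta$. By the strong Markov property at the first visit to that support, it is at most $2b$ everywhere. Thus $\mu:=\zeta/(8b)+1/(4t)$ satisfies $G\mu\le1/2$. Lemma 3 and (5) give
$$
\|w\|\ge\frac{|W|g}{8b}\ge\frac1{32}\min\Big\{m,\frac{ng}t\Big\}\ge c\min\{m,\phi_d(n)\}.
$$
On the other hand, (4) and Lemma 1(a) give $\langle w,\pi\rangle\le2nh_{N^2}\le C$ for all $\pi\in\Pi_D^w$. ∎

Applying the noise only with probability $\eta>0$ multiplies $L$ by $\eta$, which leaves $\Pi_D^w$ and $\Pi_0^w$ unchanged. The zero-regret lower bounds therefore hold with the same constants however rare the misreadings are.

## 4 Robustness through Barrier Functions

**Proposed approach.** By linear programming duality, it is enough to find, for each choice of multipliers, a policy whose Lagrangian retains a fraction of $\|w\|$. We build these policies from nonnegative functions that cannot lose much under averaging by the noise.

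Given a weight $\mu$, call $\psi\ge0$ a *barrier* if $L\psi\le\frac12\mu\psi$. Nonnegative constants are barriers, and so are nonnegative combinations of barriers. The definition also makes sense on $\mathbb Z^d$, with $\mu$ extended periodically. A summable barrier $\psi$ on $\mathbb Z^d$ gives the barrier $\sum_{j\in\mathbb Z^d}\psi(\cdot+Nj)$ on $X$, which we call its *periodisation*. Finally, Jensen's inequality gives $Te^{-F}\ge e^{-TF}\ge e^{-F}(1-(TF-F))$, so
$$
TF-F\le\mu/2\quad\Longrightarrow\quad e^{-F}\text{ is a barrier}. \tag{6}
$$

Write $\mathcal L:=M^{-1}L$ and $S:=(I+\mathcal L)^{-1}=(L+M)^{-1}M$. The matrix $S=\int_0^\infty e^{-s}e^{-s\mathcal L}ds$ is stochastic.

**Lemma 5.** Let $(E_i)$ be a partition of $X$ such that $\pi^w$ plays a single action $u_i$ on each $E_i$. Suppose there are barriers with $\psi_i\ge S\mathbf 1_{E_i}$ on $E_i$ and $\sum_i\psi_i\le\Gamma$ on $X$. Then some policy satisfies
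$$
(I-\mathcal L)\pi\ge\frac{\pi^w}{12\Gamma+1}.
$$

*Proof.* From $(I+\mathcal L)\psi_i\le\frac32\psi_i$ we get $S\psi_i\ge\frac23\psi_i$. Hence $e:=6S\psi_i-4S\mathbf 1_{E_i}$ is nonnegative on $E_i$. Outside $E_i$ it satisfies $(I+\mathcal L)e=6\psi_i\ge0$, which is impossible at a negative global minimum. Thus $e\ge0$ everywhere, and
$$
s_i:=6S\psi_i-S\mathbf 1_{E_i}\ge\tfrac92S\psi_i\ge3\psi_i\ge0.
$$
Since $(I-\mathcal L)S=2S-I$,
$$
(I-\mathcal L)s_i=2s_i-6\psi_i+\mathbf 1_{E_i}\ge\mathbf 1_{E_i}.
$$
The sum $s=\sum_is_i$ satisfies $s\le6\Gamma$ and $(I-\mathcal L)s\le12\Gamma+1$. So $s_0:=12\Gamma+1-s$ satisfies $s_0\ge0$ and $(I-\mathcal L)s_0\ge0$. Choose any action $u_0$. The required policy draws an index $i$, including $0$, with probability $s_i(x)/(12\Gamma+1)$ and plays $u_i$. ∎

### 4.1 Policies with Bounded Regret

**Theorem 6 (Bounded Regret).** For $\kappa\in[0,1]$, $\;A(\Pi_\kappa)\le C\phi_d(\min\{m,n,1/\kappa\})$.

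*Proof.* We first show that for every $\lambda>0$,
$$
\max_\pi\langle w,(I-\lambda L)\pi\rangle\ge\frac{c\,\|w\|}{\phi_d\big(\min\{m,n,\max\{1,\lambda^{d/2}\}\}\big)}. \tag{7}
$$
Take $\mu\equiv1/\lambda$ and $r=\min\{N,\lceil\sqrt\lambda\rceil\}$. Split each coordinate into intervals with between $r$ and $2r$ points. This partitions $X$ into boxes $\Omega$, with lower corners $x_\Omega$.

If $r=N$, there is one box and we put $b_\Omega\equiv1$. Otherwise $r^2\ge\lambda$, and we let $b_\Omega$ be the periodisation of $e^{-F}$, where
$$
F(x)=\frac{\|x-x_\Omega\|_2^2}{2\sigma^2r^2}-\frac{2d}{\sigma^2}.
$$
Since $TF-F=1/(2r^2)\le\mu/2$, this is a barrier by (6). We have $b_\Omega\ge1$ on $\Omega$. We also have $\sum_\Omega b_\Omega\le C$, because the points $x_\Omega+Nj$ are $r$-separated.

Split each box according to the action of $\pi^w$, into at most $k=\min\{m,|\Omega|\}$ pieces $E$. Since $S=\int_0^\infty e^{-s}H_{\lambda s}\,ds$,
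$$
S\mathbf 1_E\le a_E:=\int_0^\infty e^{-s}\min\{1,|E|h_{\lambda s}\}\,ds.
$$
We have $|\Omega|\le\min\{n,C(1+\lambda)^{d/2}\}$, so Lemma 1(a) gives $|\Omega|h_{\lambda s}\le C\max\{1,s^{-d/2}\}$. Therefore
$$
\sum_{E\subseteq\Omega}a_E\le\int_0^\infty e^{-s}\min\{k,|\Omega|h_{\lambda s}\}\,ds\le C\phi_d(k).
$$
Lemma 5, applied to the barriers $a_Eb_\Omega$, proves (7).

By duality,
$$
\max_{\pi\in\Pi_\kappa^w}\langle w,\pi\rangle=\inf_{\lambda>0}\Big[\lambda\kappa\|w\|+\max_\pi\langle w,(I-\lambda L)\pi\rangle\Big].
$$
If $\kappa\lambda^{d/2}\le1$, then (7) gives the required bound on the bracket. Otherwise $\lambda\kappa\ge\kappa^{1-2/d}\ge1/\phi_d(1/\kappa)$, while the second term is at least $c\|w\|/\phi_d(\min\{m,n\})$. One of the two terms then gives the required bound. ∎

### 4.2 Policies with Zero Disadvantage

The set $\Pi_D^w$ has one constraint per state, so we must handle arbitrary weights. We use the partition into singletons. Say that $\Gamma$ is a *load bound* if every weight admits barriers $(\psi_x)_{x\in X}$ with
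$$
\psi_x(x)\ge S(x,x)\quad\text{and}\quad\sum_x\psi_x\le\Gamma.
$$

**Lemma 7.** If $d\ge3$, then $CN^{d-2}$ is a load bound. If $d=2$, then $C\log^2n$ is a load bound.

*Proof.* We first bound $S(x,x)$. The function $f=(L+M)^{-1}\delta_x\ge0$ satisfies $Lf=\delta_x-\mu f$. Summing over $X$ shows that $\mu f$ is a probability vector, so $\min f\le1/\mu(X)$. Also, $f-L^+(\delta_x-\mu f)$ is constant, so $\max f-\min f\le\tau:=4\max_{y,z}|L^+(y,z)|$. Hence
$$
S(x,x)=\mu(x)f(x)\le\mu(x)/\mu(X)+\tau\mu(x). \tag{8}
$$

Next we show that a heavy set produces a local barrier. Let $r\ge1$, and suppose $E'\subseteq\mathcal B(z,r)$ satisfies
$$
\mu(E')\ge2\cdot5^d\sigma^2r^{d-2}. \tag{9}
$$
We claim that there is a barrier $b\le1$, supported in $\mathcal B(z,2r)$, which equals $1$ at some point of $E'$.

The cut-off $\chi(y)=\min\{1,(2-|y-z|/r)_+\}$ satisfies
$$
\langle\chi,L\chi\rangle=\tfrac12\,\mathbb E\sum_y\big(\chi(y+\xi)-\chi(y)\big)^2\le5^d\sigma^2r^{d-2}\le\tfrac12\mu(E').
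$$
So the principal submatrix of $L-\frac12\operatorname{diag}(\mu\mathbf 1_{E'})$ on $\mathcal B(z,2r)$ has lowest eigenvalue at most zero. Its off-diagonal entries are nonpositive, so this eigenvalue has a nonnegative eigenvector $b$. Extend $b$ by zero and scale its maximum to one. Then $Lb\le\frac12\mu\mathbf 1_{E'}b$ on all of $X$. At a maximiser outside $E'$ we have $Lb\le0$, so all its neighbours under $T$ are maximisers. By irreducibility some maximiser lies in $E'$, which proves the claim.

We now assign the barriers. If $\mu(x)\ge2$, take $\psi_x=\delta_x$. This is a barrier, and $S(x,x)\le1$. Let $E$ be the set of remaining states. Proceed in rounds $r=1,2,4,\dots,2^{\lceil\log_2N\rceil}$. In round $r$, as long as some $E'=E\cap\mathcal B(z,r)$ satisfies (9), use the claim to obtain a state $x\in E'$ and a barrier $b_x$ with $b_x(x)=1$, and remove $x$ from $E$.

At the start of round $r$, we have $\mu(E\cap\mathcal B(y,3r))\le Cr^{d-2}$ for every $y$. For $r=1$ this holds because $\mu<2$ on $E$. In later rounds it follows by covering the ball with boundedly many balls of radius $r/2$, each of which fails (9) at that radius. A barrier $b_x$ from round $r$ is supported in $\mathcal B(x,3r)$. Round $r$ therefore contributes at most $Cr^{d-2}$ to $\sum_x\mu(x)b_x$ at each point.

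After the last round, $\mu(E)\le CN^{d-2}$, and we put $b_x\equiv1$ for the states still in $E$. For all $x$ with $\mu(x)<2$, take $\psi_x=\mu(x)/\mu(X)+\tau\mu(x)b_x$. By (8), $\psi_x(x)\ge S(x,x)$. Moreover,
$$
\sum_x\psi_x\le2+C\tau\sum_rr^{d-2},
$$
where $r$ runs over the rounds. Lemma 1(c) completes the proof. ∎

In one dimension, summing over scales would lose a logarithm. We avoid this with an explicit construction.

**Lemma 8.** If $d=1$, then $C$ is a load bound.

*Proof.* Work on $\mathbb Z$, with $q:=\min\{1,\mu/\sigma^2\}$ and $\Delta v(y):=v(y+1)+v(y-1)-2v(y)$. For solutions of $\Delta v=qv$, the vector $(v(y),v(y)-v(y-1))$ is advanced by the matrix
$$
\begin{pmatrix}1+q(y)&1\\q(y)&1\end{pmatrix},
$$
which has positive entries and determinant one. The Perron eigenvector of the product over a period gives a positive increasing solution with $v_+(y+N)=\beta v_+(y)$, where $\beta>1$. Reflecting the argument gives a positive decreasing solution $v_-$ with its own multiplier.

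The Wronskian of these solutions is constant and positive. We normalise it to
$$
v_+(y)v_-(y-1)-v_+(y-1)v_-(y)=1.
$$
In particular, $v_-(y+N)=\beta^{-1}v_-(y)$. Define
$$
a(x):=q(x)v_+(x)v_-(x),\qquad v_x(y):=\frac{v_+(y)}{v_+(x)}+\frac{v_-(y)}{v_-(x)}.
$$

*Overlap.* Put $e(x)=v_-(x-1)-v_-(x)>0$. Then $q(x)v_-(x)=e(x)-e(x+1)$, and the Wronskian gives $e(x)v_+(x)\le1$. For $x_0\le y$, summation by parts gives
$$
\sum_{x=x_0}^ya(x)v_+(x)\le e(x_0)v_+(x_0)^2+\sum_{x=x_0+1}^ye(x)\big(v_+(x)^2-v_+(x-1)^2\big)\le2v_+(y).
$$
Use $v_x(y)\ge v_+(y)/v_+(x)$ for $x\le y$, and the reflected argument for $x\ge y$. We obtain
$$
\sum_{x\in\mathbb Z}\frac{a(x)}{v_x(y)}\le4. \tag{10}
$$

*Barriers.* The function $\Phi(\vartheta)=\mathbb E[(1-\cos\xi\vartheta)/(1-\cos\vartheta)]$ extends smoothly to the circle, because $\xi$ has all moments. It satisfies $\Phi\ge2\alpha$ and $\Phi(0)=\sigma^2$. The Fourier coefficients of $\sigma^2/\Phi$ thus form a real, rapidly decreasing sequence $\zeta$ with sum one, and $L\zeta=-\frac{\sigma^2}2\Delta\delta_0$.

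Since $v_x(y\pm1)\le3v_x(y)$, the function $\log v_x$ is $(\log3)$-Lipschitz. Hence $F_x:=\zeta*\log v_x$ is well defined and $|F_x-\log v_x|\le C$. Concavity of the logarithm gives $\Delta\log v_x\le2\log(1+q/2)\le q$. Therefore
$$
TF_x-F_x=\tfrac{\sigma^2}2\Delta\log v_x\le\mu/2.
$$
By (6), $a(x)e^{-F_x}$ is a barrier, and it is within constant factors of $a(x)/v_x$. For $0\le x<N$, let $b_x$ be its periodisation. Since $a$ is periodic and $v_x(y+Nj)=v_{x-Nj}(y)$, inequality (10) gives $\sum_{x\in X}b_x\le C$.

*Diagonal values.* Let $g=(\operatorname{diag}q-\Delta)^{-1}$ on $X$. Its columns are the periodisations of the Green's function $v_+(\min\{x,y\})\,v_-(\max\{x,y\})$ on $\mathbb Z$. Thus
$$
b_x(x)\ge c\sum_{j\in\mathbb Z}\frac{a(x)}{\beta^j+\beta^{-j}}\ge c\,a(x)\sum_{j\in\mathbb Z}\beta^{-|j|}=c\,q(x)g(x,x).
$$
If $q(x)=1$, then $g(x,x)\ge1/3$ and $S(x,x)\le1$. Otherwise $\mu(x)=\sigma^2q(x)$. By (1) and $\sigma^2\ge\alpha$, we have $L+M\succeq\alpha(\operatorname{diag}q-\Delta)$ as quadratic forms, so $S(x,x)\le(\sigma^2/\alpha)\,q(x)g(x,x)$. In both cases $S(x,x)\le Cb_x(x)$, and we take $\psi_x=Cb_x$. ∎

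**Theorem 9 (Zero Disadvantage).** If $d\ne2$, then $A(\Pi_D)\le C\min\{m,\phi_d(n)\}$. If $d=2$, then $A(\Pi_D)\le C\min\{m,\log^2n\}$.

*Proof.* Let $\Gamma$ be a load bound and $K=12\Gamma+1$. By (2) and Lemmas 7 and 8, it suffices to show $A(\Pi_D)\le K+1$. By duality, with $\Lambda=\operatorname{diag}\lambda$,
$$
\max_{\pi\in\Pi_D^w}\langle w,\pi\rangle=\inf_{\lambda\in\mathbb R^X}\max_\pi\langle w,(I-\Lambda L)\pi\rangle.
$$
By continuity we may assume that $\lambda$ has no zero entry. Let $X_+$ and $X_-$ be the sets where it is positive and negative.

Apply Lemma 5 with weight $1/\lambda$ on $X_+$ and $1/j$ on $X_-$. Let $\pi_+$ be a limit point of the resulting policies as $j\to\infty$. On $X_+$ we have $(I-\Lambda L)\pi_+\ge\pi^w/K$. On $X_-$ we have $L\pi_+\le0$, and hence $L\pi_+=0$ because its rows sum to zero.

Next take the weight $1/|\lambda|$ on $X_-$ and $1/j$ on $X_+$. Let $\pi_-$ be a limit point of the policies $S\pi^w$. Then $(I-\Lambda L)\pi_-=\pi^w$ on $X_-$, and $L\pi_-=0$ on $X_+$.

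The policy $\pi=(K\pi_++\pi_-)/(K+1)$ therefore satisfies $(I-\Lambda L)\pi\ge\pi^w/(K+1)$ everywhere. ∎

Together with Proposition 2, Theorems 4, 6 and 9 prove the table in the introduction. They also give a worst-case answer to whether $\Pi_D$ is a better target than $\overline\Pi$. For $d=1$, it is as good as $\Pi_0$ up to a constant. For $d\ge2$ and $m\le\phi_d(n)$, it improves on constant policies by at most a constant factor, while $\Pi_0$ reduces the price from $m$ to $\phi_d(m)$.

## 5 Considerations on Unknown Noise

The reason given for targeting constant policies is that the true kernel is unknown. When transitions do not depend on actions, it is enough to know a class containing it. Let $\mathcal N(a)$ be the class of admissible laws with $\sigma^2\le a\alpha$. This condition does not restrict how rarely the noise occurs.

**Corollary 10.** Suppose Assumption 1 holds and transitions do not depend on actions. Then a single policy is maximally robust against every law in $\mathcal N(a)$ and satisfies $J(\pi)\ge c_{d,a}/\phi_d(\min\{m,n\})$.

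*Proof.* Subtracting the minimum expected reward at each state gives $J(\pi)=\langle w,\pi\rangle$, with $w\ge0$ and $\|w\|=1$. By compactness, it suffices to treat finitely many laws $\nu_i$, with operators $L_i$.

For multipliers $\lambda_i>0$, we have $\sum_i\lambda_iL_i=\lambda L$ for some $\lambda>0$. Here $L$ belongs to the law obtained by restricting $\sum_i\lambda_i\nu_i$ to $\mathbb Z^d\setminus\{0\}$ and normalising. This law lies in $\mathcal N(a)$ and satisfies $1\le\sigma^2\le a\alpha\le a$. The constant in (7) depends only on $d$, a lower bound on $\alpha$, and two-sided bounds on $\sigma^2$. It is therefore uniform in the multipliers, and duality completes the proof. ∎

The LRPG objective does not attain this bound. LRPG is designed to minimise, over the $\epsilon$-optimal policies, the stationary mean $K_{\tilde T}(\pi)$ of $\frac12\|\pi(x)-\tilde T\pi(x)\|_2^2$, for a design kernel $\tilde T$. Consider the *tracking problem*, with $U=X$, uniform initial and transition probabilities, and $J(\pi)=\frac1n\sum_x\pi(x,x)$.

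**Proposition 11.** Let $\tilde T$ be irreducible and translation invariant, and let $\epsilon\ge0$. If a minimiser of $K_{\tilde T}$ over the $\epsilon$-optimal policies of the tracking problem is maximally robust, then its return is $1/n$.

*Proof.* If $1-\epsilon\le1/n$, the minimisers are the constant policies, all with return $1/n$. Suppose $1-\epsilon>1/n$. By strict convexity, all minimisers share the same $(I-\tilde T)\pi$. They therefore differ by matrices with identical rows, and have the same regret.

Averaging over translations gives a minimiser of the form $\pi(x,u)=p(x-u)$. The probability vector $p$ is unique, since two choices would differ by a constant. The objective is invariant under translating $p$. If $p(z)\ge p(0)$, then $p(\cdot+z)$ is feasible, so it equals $p$. Thus $p(z)\le p(0)$ for all $z$, with equality only when $z$ is a period of $p$.

Since $p(0)>1/n$, some $e_i$ is not a period. Hence $\rho(\pi)=p(0)-\mathbb Ep(\xi)>0$. ∎

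## 6 An Exact Example

For the simplest noise, the price can be computed exactly.

**Proposition 12.** Let $d=1$, $\nu(1)=\nu(-1)=1/2$, $B=1$ and $m=n\ge3$. Then $\operatorname{Price}(\Pi_0)=3$.

*Proof.* In the tracking problem $J(\pi)+2J(T\pi)\le1$, so $\rho(\pi)\le0$ forces $J(\pi)\le1/3$.

For the upper bound, we find for each $\lambda>0$ a probability distribution $p$ on $\mathbb Z$ with $(I-\lambda L)p\ge\delta_0/3$. The policy $\pi=p*\pi^w$ then satisfies $(I-\lambda L)\pi\ge\pi^w/3$, and the claim follows from duality and Proposition 2.

For $\lambda\le2/3$, take $p=\delta_0$. Otherwise write $1/\lambda=1-\cos\vartheta$ with $0<\vartheta<2\pi/3$. Let $p(z)=\sin(\vartheta|z|)/Z$ for $|z|\le\pi/\vartheta$, and $p(z)=0$ elsewhere. Summing the sines gives $Z\le(1+\cos\frac\vartheta2)/\sin\frac\vartheta2$.

By the sine addition formula, $(I-\lambda L)p=\lambda(Tp-p\cos\vartheta)$ is nonnegative away from zero. At zero it equals
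$$
\frac{\lambda\sin\vartheta}Z\ge\frac{\cos(\vartheta/2)}{1+\cos(\vartheta/2)}\ge\frac13.\qquad∎
$$

On the tracking problem with this noise, a maximally robust policy can thus retain a third of the optimal return. An exact minimiser of the LRPG objective retains $1/n$ by the time its regret reaches zero.

## 7 Discussion

**The Trade-off.** Let $k=\min\{m,n\}$. At zero regret, the worst-case guarantee of constant policies can be improved by a factor of order $k$ in one dimension, $k/\log k$ in two, and $k^{2/d}$ in higher dimensions, and by no more. The room for improvement shrinks as the dimension grows. For $d\ge3$ and $\kappa\ge1/k$, the utility that can be guaranteed at regret $\kappa$ is of order $\kappa^{1-2/d}$.

**Shortcomings.** We have not closed the logarithmic gap for $\Pi_D$ when $d=2$. The constants depend on the dimension and the noise law, and the upper bounds also grow polynomially with $B$. The lower bounds already hold with $B=1$. When transitions do not depend on actions, the best policies in $\Pi_D$ and $\Pi_\kappa$ are found by linear programming. For general dynamics, our fixed-point argument proves existence only, and does not extend Corollary 10.
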